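# Approximating Markov Random Fields Optimally in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for MAP inference in Markov Random Fields (MRFs) cost little more than reading the potentials, but with $k$ labels they guarantee only about $1/k$ of the optimum. Semidefinite programming guarantees order $(\log k)/k$, with a running time overhead polynomial in $k$. We show that this trade-off is unnecessary. For nonnegative pairwise log-potentials with $L$ nonzero entries, on any graph, we give a spectral algorithm that runs in time $L\cdot\mathrm{polylog}(kL)$. It returns a labeling and an upper bound whose ratio is $(2e-o(1))(\ln k)/k$, and the ratio $2e(\ln k)/k$ is Unique Games hard. The time drops to $O(L)$ when $k$ is superpolylogarithmic in $L$. We also attain the optimal exponent of a data dependent bound in nearly linear time. On unique games of value $1-\eta$, this gives value $k^{-\eta/(2-\eta)-o(1)}$.

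## 1 Introduction

Stereo, restoration and matching problems are routinely posed as MAP inference in a pairwise MRF. The labels are disparities, intensities or candidate matches, so their number $k$ grows with the problem. An algorithm whose cost exceeds the size of its input by a power of $k$ is then of limited use.

Cour and Shi [1] sought a method that handles arbitrary potentials and topologies, runs in time linear in the description length, and bounds the optimum from both sides. Their spectral relaxation, SQP, has a guarantee that starts at $1/k$ and improves only under a sign condition on an eigenvector. Semidefinite programming (SDP) later reached $\Omega((\log k)/k)$ [3], at a much higher cost.

In this paper we show that *nearly linear time achieves the same worst-case ratio as polynomial time, including the leading constant* (Theorems 4.2 and 4.3). The same holds for the exponent of a data dependent bound (Theorem 5.1). Optimality rests on the Unique Games Conjecture, a proof of which appeared in the recent preprint [7]. The algorithmic guarantees are unconditional.

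Three observations remove the overhead in $k$.

1. Labels with few nonzero interactions can be handled combinatorially. Each remaining label accounts for many input entries, and these pay for the work spent on it.
2. Rounding does not need the labels of a site to be orthogonal, as they are in the SDP. It is enough that few of them correlate with any one direction, and a polylogarithmic number of matchings can enforce this.
3. For the data dependent bound, one only needs to find the correlations that disturb the rounding. The rounding itself finds them, within the budget supplied by the first observation.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 presents the relaxation and its worst-case guarantee, and Section 5 the data dependent one. Section 6 gives the algorithm and its analysis. The remaining proofs are in the appendix.

## 2 Problem formulation and preliminaries

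**MRF formulation** There are $n$ sites, each with at most $k$ labels. A *node* is a site–label pair $u=(i,a)$, and we write $u\in i$. A *labeling* is a 0/1 vector $x$ selecting one node per site. As in [1], MAP inference asks for

$$\epsilon^*=\max_x\epsilon(x),\qquad \epsilon(x)=x^{\mathsf T}Wx+V^{\mathsf T}x .$$

Here $W$ is symmetric and vanishes on pairs of nodes of the same site. As usual for multiplicative guarantees, the log-potentials are shifted so that $W,V\ge0$. The input lists the nonzero entries row by row. The *description length* $L$ is their number plus $n$. It is $O(k^2|E|)$ on a connected graph with edge set $E$, and can be much smaller.

**Definitions** Let

$$\Omega=\Big\{y\ge0:\sum_{u\in i}y_u\le1\ \ \forall i\Big\},\qquad \Delta_i=\max_{u\in i}\sum_vW_{uv},\qquad \Delta=\sum_i\Delta_i .$$

Every labeling has $x^{\mathsf T}Wx\le\Delta$. We assume that $\Delta>0$ and that $k$ exceeds an absolute constant. Put

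$$\ell=\ln k,\qquad \delta=\ell^{-2},\qquad \Lambda=\ln(kL).$$

The letter $C$ denotes large absolute constants, $\tilde O$ hides a fixed power of $\Lambda$, and $o(1)$ refers to $k\to\infty$, uniformly over instances. "With high probability" (w.h.p.) means with failure probability at most $(kL)^{-c}$, where $c$ can be made any constant by increasing $C$. Union bounds over polynomially many such events are left implicit. Time counts operations on real numbers, including elementary functions and uniform or Gaussian random draws.

### 2.1 Fractional solutions

The function $\epsilon$ is affine and nondecreasing in the variables of each site. One sweep over the sites therefore turns any $y\in\Omega$ into a labeling $x$ with $\epsilon(x)\ge\epsilon(y)$, in time $O(L)$ (compare [1, Proposition 2.1]). It suffices to find good points of $\Omega$.

### 2.2 Removing sparse labels

For $\tau>0$, let $W^\tau$ be obtained by deleting every node whose row in $W$ has at most $\tau$ nonzero entries.

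**Proposition 2.1 (Baseline)** *In time $O(L)$ one can find a labeling whose value $\epsilon_0$ satisfies $\epsilon_0\ge\max_xV^{\mathsf T}x$, $\epsilon_0\ge\Delta/(2k)$, and, for every $\tau$,*

$$\max_x x^{\mathsf T}Wx\le\max_x x^{\mathsf T}W^\tau x+8\tau\epsilon_0 .$$

**Proof** Take the best of three candidates. The first maximizes $V^{\mathsf T}x$. For the second, let $z$ select nodes attaining the $\Delta_i$. The point $z/2+\mathbf 1/(2k)\in\Omega$ has value at least $\Delta/(2k)$.

For the third, define

$$\mathrm{cov}(z)=\sum_i\max\{W_{uv}:u\in i,\ z_v=1\}.$$

This is a monotone submodular function of the selected nodes. Build $z$ site by site, each time adding a node of largest marginal gain. This scans each row $O(1)$ times. For any labeling $x$, the gain from adding its node at site $j$ to the final $z$ is at most the gain realized at step $j$. Hence $\mathrm{cov}(x)\le2\,\mathrm{cov}(z)$, as in [18].

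Let $z'$ select at each site a node $u$ attaining the maximum in $\mathrm{cov}(z)$. The point $(z+z')/2$ has value at least $z'^{\mathsf T}Wz/2\ge\mathrm{cov}(x)/4$. The terms of $x^{\mathsf T}Wx$ involving a deleted node sum to at most $2\tau\,\mathrm{cov}(x)\le8\tau\epsilon_0$. □

The *core* is $W^\tau$ with zero rows and empty sites removed. It has $N\le\min(L,L/\tau)$ nodes.

## 3 Previous Work on approximate MAP inference

**Spectral relaxations** L2QP [2] guarantees $1/k$ for nonnegative potentials. SQP [1] guarantees $(n/k+\beta)/(n+\beta)$ provided its solution is nonnegative at the chosen parameter $\beta$. The admissible range of $\beta$ is left open there. Trevisan [10] beats $1/2$ for Max Cut using eigenvectors. Li, Sun and Zanetti [11] extend this to equations modulo $k$, with ratio $1/k+\Omega(k^{-3})$.

**Semidefinite relaxations** Kindler, Kolla and Trevisan [3] obtain $\Omega((\log k)/k)$ for general pairwise problems. Charikar, Makarychev and Makarychev [4] obtain roughly $k^{-\eta/(2-\eta)}$ on unique games of value $1-\eta$. Steurer [8] solves such relaxations in time nearly linear in the number of constraints, times a polynomial in $k$. The generic rounding of [9] is optimal for each fixed $k$, at a cost doubly exponential in a power of $k$.

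**Ideas we reuse** Diagonal corrections to eigenvalue bounds appear in [12]. Our iteration is a Schatten norm variant of the method of Arora and Kale [13], and answering with matchings goes back to [14]. Square root weights come from [2], and rounding at a high Gaussian level from [3, 4]. The hash in the appendix is a variant of spherical locality sensitive hashing [15].

## 4 Corrected Spectral Relaxation

Let $d_i$ be the largest row sum of the core at site $i$. Put $d=\sum_id_i\le\Delta$ and $\pi_i=d_i/d$. On the core define

$$A_{uv}=W_{uv}/\sqrt{d_id_j}\qquad(u\in i,\ v\in j).$$

Since $2|z_uz_v|/\sqrt{d_id_j}\le z_u^2/d_i+z_v^2/d_j$, the operator norm satisfies $\|A\|\le1$.

A *correction* is a symmetric matrix $Y$ that is block diagonal over the sites, and whose diagonal takes a constant value $c_i$ on site $i$, with $\sum_i\pi_ic_i=0$. Corrections form a linear space.

**Proposition 4.1 (Upper bound)** *Every correction satisfies $\max_xx^{\mathsf T}W^\tau x\le d\,\lambda_{\max}(A-Y)$.*

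**Proof** By nonnegativity, the maximum is attained by some $x$ that selects one core node at each core site. The vector $z_u=\sqrt{\pi_i}\,x_u$ has unit length, $z^{\mathsf T}Yz=0$, and $d\,z^{\mathsf T}Az=x^{\mathsf T}W^\tau x$. □

### 4.1 How close do we get to the optimum?

**Theorem 4.2 (Data independent bound)** *Let $1\le h\le\sqrt k$. A randomized algorithm running in time $O(L)+\tilde O(L/h)$ returns a labeling $x$ and a number $U$ such that, w.h.p., $\epsilon^*\le U$ and*

$$\epsilon(x)\ \ge\ \frac{2e}{k}\Big(\ln\frac kh-9\ln\ln k\Big)\,U .$$

**Proof** See Section 6.

With $h=1$, the ratio is $(2e-o(1))(\ln k)/k$ and the time is $\tilde O(L)$. If $k\ge\Lambda^{2C}$, the choice $h=\Lambda^C$ gives time $O(L)$ and ratio $\Omega((\log k)/k)$. The leading constant is still $2e$ if $k=(\log L)^{\omega(1)}$.

### 4.2 Can a slower algorithm do better?

**Theorem 4.3 (Optimality)** *Assume the Unique Games Conjecture. For every sufficiently large fixed $k$, it is NP-hard to approximate $\epsilon^*$ within the ratio $2e(\ln k)/k$.*

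**Proof** See the appendix. This is a calculation from the hardness theorem of [5, 6].

**Larger cliques** A reduction in the manner of [16] extends Theorem 4.2 to nonnegative terms on at most $r$ nodes, for fixed $r\ge3$. Keep two nodes of each non-unary term, which can only increase the optimum, and solve the resulting pairwise problem to get $x$. The point $\frac2rx+(1-\frac2r)\mathbf 1/k$ retains at least a fraction $4e^{-2}r^{-2}k^{2-r}$ of the pairwise value of $x$. This gives ratio $\Omega_r((\log k)/k^{r-1})$ in the same time, which is the optimal order for fixed $r$ under the same conjecture [17].

## 5 Data dependent bound

Let $s=\max_xx^{\mathsf T}Wx/\Delta\in[0,1]$. It measures how much of the available interaction weight one labeling can use. Write $\gamma(s)=(1-s)/(1+s)$.

**Theorem 5.1 (Data dependent bound)** *A randomized algorithm running in time $\tilde O(L)$, and not given $s$, returns w.h.p. a labeling with*

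$$\epsilon(x)\ \ge\ \Delta\,k^{-\gamma(s)-o(1)} .$$

*Under the Unique Games Conjecture, for fixed $s_0\in(0,1)$ and large fixed $k$, it is NP-hard to reach $2\Delta k^{-\gamma(s_0)}$ on instances with $V=0$ and $s\ge s_0$.*

**Comparison with SDP** In a unique game, each edge rewards the $k$ label pairs of a permutation. Then $\Delta$ is the total edge weight, $s$ is the value of the game, and $L=O(k|E|)$. For $s=1-\eta$ we recover the exponent $\eta/(2-\eta)$ of [4] in time $\tilde O(k|E|)$. Theorem 5.1 needs no permutation structure.

**Proof** See the appendix. The exponent $\gamma(s)$ enters twice. Labels with fewer than about $k^{\gamma(s)}$ interactions can be deleted, and about $k^{\gamma(s)}$ hashes of each remaining label are needed.

## 6 Algorithm and Analysis

### 6.1 Computing the correction

We use an iteration in which each round produces vectors for the nodes, together with a correction that penalizes their defects.

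**One round** Let $F$ be a matrix with nonzero rows $F_u$, indexed by the core nodes, and with Frobenius norm $1$. Put $Z=FF^{\mathsf T}$ and, for $u\in i$,

$$z_i=\sum_{w\in i}Z_{ww},\qquad p_u=\frac{Z_{uu}}{\max(z_i,\pi_i)},\qquad f_u=\frac{F_u}{|F_u|},\qquad \rho_{uv}=\langle f_u,f_v\rangle .$$

Then $\sum_{u\in i}p_u\le1$. Discard the nodes with $p_u\le k^{-2}$. Divide the other nodes of each site into *classes*, according to the interval $(2^{-j-1},2^{-j}]$ that contains $p_u$. A site has at most $3\ell$ classes.

Two distinct nodes of a class are *correlated* if $|\rho_{uv}|>\delta^2/2$. A *matching rule* is any procedure that selects disjoint correlated pairs. Nodes that are neither discarded nor matched *survive*. The *value* of the round is

$$\nu=\sum_{u,v\text{ surviving}}W_{uv}\sqrt{p_up_v}\,\rho_{uv}.$$

Let $S=\{i:z_i>\pi_i\}$. Let $Y'$ be diagonal, with entry $\mathbf 1[i\in S]-\sum_{j\in S}\pi_j$ on site $i$. Let $Y''_{uv}=\mathrm{sign}\,\rho_{uv}$ on matched pairs and $0$ elsewhere. The correction of the round is

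$$Y=\delta^{-1}Y'+3\delta^{-3}Y''.$$

**Lemma 6.1** $\ \nu/d\ge\langle A-Y,Z\rangle-2\delta$.

**Proof** Let $\hat F$ have row $\sqrt{\pi_ip_u}\,f_u=\min(1,\sqrt{\pi_i/z_i})\,F_u$ at each surviving $u\in i$, and zero rows elsewhere. Then $\nu/d=\mathrm{tr}(\hat F^{\mathsf T}A\hat F)$. There are three contributions to $\|F-\hat F\|_{\rm F}^2$.

- Shrinking contributes at most $\sum_{i\in S}(\sqrt{z_i}-\sqrt{\pi_i})^2\le\sum_{i\in S}(z_i-\pi_i)=\langle Y',Z\rangle$.
- Discarded nodes contribute at most $\sum_i(z_i+\pi_i)/k=2/k$.
- A matched pair has $Z_{uu}+Z_{vv}\le3\sqrt{Z_{uu}Z_{vv}}\le6\delta^{-2}|Z_{uv}|$. So matched nodes contribute at most $3\delta^{-2}\langle Y'',Z\rangle$.

The total is at most $\delta\langle Y,Z\rangle+2/k$. Since $\|A\|\le1$ and $2/k\le\delta^2$,

$$\langle A,Z\rangle-\nu/d\le2\|F-\hat F\|_{\rm F}\le\delta+\delta^{-1}\|F-\hat F\|_{\rm F}^2\le\langle Y,Z\rangle+2\delta.\qquad\square$$

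**Sparsification** Keep each nonzero unordered pair $u\in i$, $v\in j$ of the core independently, with probability

$$\min\{1,\ C\Lambda\delta^{-2}W_{uv}(d_i^{-1}+d_j^{-1})\}.$$

Divide the kept entries of $A$ by their probabilities to obtain $\tilde A\ge0$. This takes time $O(L)$, and w.h.p. $\tilde A$ has $\tilde O(N)$ nonzero entries.

The matrix Bernstein inequality [19] concerns a sum of independent centered symmetric $N\times N$ matrices of norm at most $a$, whose expected squares sum to a matrix of norm at most $b$. It bounds the probability that the sum has norm above $\delta$ by $2N\exp(-\delta^2/(2b+2a\delta/3))$. For $\tilde A-A$ we may take $a=\delta^2/(C\Lambda)$. The expected squares sum to a diagonal matrix with entries at most $a\sum_vW^\tau_{uv}/(d_i+d_j)\le a$. Thus $\|\tilde A-A\|\le\delta$ w.h.p.

**The iteration** Put $\omega=5\delta^{-3}$. Let $q$ be the least odd integer above $4\omega\Lambda/\delta$, let $R=\lceil(Cq\omega^2/\delta)^2\rceil$, and let $Y_0=0$. Write

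$$G_t=\omega I+\tilde A-Y_t,\qquad B_t=G_0+\dots+G_{t-1}.$$

For $t=1,\dots,R$:

1. Draw a standard Gaussian matrix $\Pi$ with $\lceil C\Lambda\omega^2/\delta^2\rceil$ columns.
2. Compute $B_t^{(q-1)/2}\Pi$ by power iteration, and normalize it to get $F_t$.
3. Perform one round on $F_t$, obtaining $Z_t$, $Y_t$ and the score $\sigma_t=\langle\tilde A-Y_t,Z_t\rangle$.

Select a round of largest score $\sigma$. Let $\bar Y$ be the average of $Y_0,\dots,Y_R$, and let $U_0=d(\sigma+4\delta)$.

**Proposition 6.2** *For any matching rule, w.h.p. the value $\nu$ of the selected round satisfies*

$$\max_xx^{\mathsf T}W^\tau x\le d\,\lambda_{\max}(A-\bar Y)\le U_0\le\nu+7\delta\Delta .$$

*The cost is $O(L)+\tilde O(N)$, plus $\tilde O(1)$ calls to the matching rule.*

**Proof** The entrywise absolute value of $\tilde A-Y_t$ has norm at most $2+\delta^{-1}+3\delta^{-3}\le\omega-1$. In particular, $I\preceq G_t\preceq2\omega I$.

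Let $Z_t^\circ=B_t^{q-1}/\mathrm{tr}B_t^{q-1}$. By the Johnson–Lindenstrauss lemma for inner products, w.h.p.

$$|(Z_t-Z^\circ_t)_{uv}|\le\frac\delta\omega\sqrt{(Z^\circ_t)_{uu}(Z^\circ_t)_{vv}}\qquad\text{for all }u,v.$$

Hence $\langle G_t,Z_t^\circ\rangle\le\omega+\sigma_t+\delta$. The estimate is entrywise, so it applies even though $Y_t$ depends on $\Pi$.

For $q\ge2$, the Schatten norm satisfies [20]

$$\|B+G\|_q^2+\|B-G\|_q^2\le2\|B\|_q^2+2(q-1)\|G\|_q^2 .$$

For $B\succ0$ its gradient is $\nabla=B^{q-1}/\|B\|_q^{q-1}$. Bounding $\|B-G\|_q^2$ from below by convexity and taking square roots gives

$$\|B+G\|_q\le\|B\|_q+\langle\nabla,G\rangle+q\|G\|_q^2/\|B\|_q .$$

At $B=B_t$ the gradient is a multiple of $Z_t^\circ$. By Hölder's inequality, its trace is at most $N^{1/q}\le1+\delta/(2\omega)$. Also $\|G_t\|_q\le4\omega$ and $\|B_t\|_q\ge t$. Therefore

$$\|B_{t+1}\|_q\le\|B_t\|_q+\omega+\sigma+2\delta+16q\omega^2/t .$$

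Sum over $t$, and use $4\omega+16q\omega^2(1+\ln R)\le\delta R$. Since $B_{R+1}=(R+1)(\omega I+\tilde A-\bar Y)$, we obtain $\lambda_{\max}(\tilde A-\bar Y)\le\sigma+3\delta$.

Replacing $\tilde A$ by $A$ costs $\delta$, which proves the middle inequality. The first inequality is Proposition 4.1. Lemma 6.1 gives $\nu/d\ge\sigma-3\delta$, which proves the last. For the cost, each $B_t$ has $\tilde O(N)$ nonzero entries, and we perform $\tilde O(1)$ matrix–vector products. □

### 6.2 Finding correlated labels efficiently

Say that $w$ is *far* from $u$ if $|\rho_{uw}|\le\delta$.

A *thinning pass* with parameter $\theta\in(0,1]$ acts on a set of $c$ unmatched nodes of one class. Each node in turn, if still unmatched, samples $\lceil C\Lambda/\theta\rceil$ uniform members of the set. It is matched to the first one, if any, that is unmatched and correlated with it. The pass costs $\tilde O(c/\theta)$.

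**Lemma 6.3** *W.h.p., for every node $u$ of any site, at most $2(\theta c+1)/\delta^2$ of the nodes left unmatched by the pass are not far from $u$.*

**Proof** A node with more than $\theta c$ unmatched correlated partners at its turn is matched w.h.p. So every remaining node has at most $\theta c$ remaining partners. Let $H$ be the set of remaining nodes that are not far from $u$. Then

$$\delta^2|H|^2\le\Big|\sum_{w\in H}\mathrm{sign}(\rho_{uw})f_w\Big|^2\le(\theta c+1)|H|+\frac{\delta^2}2|H|^2 .\qquad\square$$

For Theorem 4.2, the matching rule is one pass over each class, with $\theta=h/k$. For every node $u$, each site then has at most $12h\ell^5$ survivors that are not far from $u$.

### 6.3 From vectors to labelings

Let $\varphi_a$ be the centered normal density of variance $a$. For parameters $1/\ell\le\zeta<1$ and $0<T\le\sqrt{2\ell}$, and a standard Gaussian vector $g$, define

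$$\psi_u=\frac{\varphi_\zeta\big(T-\sqrt{1-\zeta}\,\langle g,f_u\rangle\big)}{\varphi_1(T)},\qquad 0<\psi_u\le b:=\zeta^{-1/2}e^{T^2/2}.$$

**Lemma 6.4** *We have $\mathbb E\psi_u=1$. If $\rho_{uv}\ge0$ and $r=(1-\zeta)\rho_{uv}$, then*

$$\mathbb E\psi_u\psi_v\ge e^{T^2r/(1+r)} .$$

*If moreover $w$ is far from both $u$ and $v$, then $\mathbb E\psi_u\psi_v\psi_w\le(1+5/\ell)\,\mathbb E\psi_u\psi_v$.*

**Proof** Add independent noise of variance $\zeta$ to each $\sqrt{1-\zeta}\langle g,f_u\rangle$. This gives standard normal variables with correlations $(1-\zeta)\rho_{uv}$. The expectation of a product of $m$ distinct $\psi$'s is the corresponding joint density at $(T,\dots,T)$, divided by $\varphi_1(T)^m$. For $m=1$ this is $1$, and for $m=2$ it is $(1-r^2)^{-1/2}e^{T^2r/(1+r)}$.

Condition the variables of $u$ and $v$ to equal $T$. The variable of $w$ then has mean $\mu\le2\delta T$ and variance $a\in[1-2\delta^2/\zeta,\,1]$. The ratio of the triple expectation to the pair expectation is

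$$\varphi_a(T-\mu)/\varphi_1(T)\le a^{-1/2}e^{T\mu}\le1+5/\ell .\qquad\square$$

We now work with the survivors of the selected round, setting all other coordinates to zero. Call $u$ *heavy* if $p_u>\ell^4/k$, and *light* otherwise. Write $\nu=\nu_{\rm H}+\nu_{\rm L}$, where $\nu_{\rm L}$ collects the pairs of light nodes.

**Heavy nodes** By Cauchy–Schwarz, $y^{\rm H}_u=\frac12p_u+\frac12\sqrt{p_u/k}$ defines a point of $\Omega$. It satisfies

$$\epsilon(y^{\rm H})\ge\frac{\ell^2}{2k}\sum_{u\text{ heavy},\,v}W_{uv}\sqrt{p_up_v}\ge\frac{\ell^2}{4k}\,\nu_{\rm H}.\tag{1}$$

**Light nodes** Take $\zeta=1/\ell$ and $b=k/(h\ell^8)$, so that $T^2=2\ln(k/h)-17\ln\ell$. For light $u\in i$ put

$$a_u=\sqrt{p_u/k},\qquad S_i=\frac1\ell+\sum_{\text{light }w\in i}a_w\psi_w,\qquad y_u=\frac{a_u\psi_u}{S_i}.\tag{2}$$

The $a_u$ sum to at most $1$ on each site, and $a_u\le\ell^2/k$. So $y\in\Omega$, and $y_u\le\ell^3b/k\le1/h$.

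**Proposition 6.5** *With $\alpha=eT^2/k$, we have $\mathbb E\,y^{\mathsf T}Wy\ge(1-O(1/\ell))\,\alpha\,\nu_{\rm L}$.*

**Proof** Fix light nodes $u\in i$ and $v\in j$, with $i\ne j$ and $\rho_{uv}\ge0$. Let $\mathbb E'$ denote expectation under the density $\psi_u\psi_v/\mathbb E\psi_u\psi_v$.

By Lemma 6.4, the nodes far from both $u$ and $v$ contribute at most $1+5/\ell$ to $\mathbb E'S_i$. There are at most $24h\ell^5$ other nodes, and they contribute at most $24h\ell^5\cdot\ell^2b/k=24/\ell$. Hence $\mathbb E'S_i\le1+30/\ell$, and likewise for $S_j$. The function $1/(S_iS_j)$ is jointly convex, so Jensen's inequality gives

$$\mathbb E\,y_uy_v\ge(1+30/\ell)^{-2}\,a_ua_v\,e^{\xi},\qquad \xi=T^2r/(1+r).$$

If $r\le6/T^2$, then $e^\xi\ge e\xi\ge eT^2r/(1+6/T^2)$. Otherwise $\xi\ge3$, and $e^\xi\ge2e\xi\ge eT^2r$. Since $T^2=\Theta(\ell)$ and $r=(1-1/\ell)\rho_{uv}$, both cases give

$$\mathbb E\,y_uy_v\ge(1-O(1/\ell))\,\alpha\sqrt{p_up_v}\,\rho_{uv}.$$

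This also holds trivially when $\rho_{uv}<0$. Sum with weights $W_{uv}$. □

A single draw of $y$ may fall short of its expectation, and evaluating many draws exactly would be too slow. We use *size-biased sampling*. If a nonnegative variable $X$ has mean $\mu>0$, then under the density $X/\mu$ we have, for $0<a<1$,

$$\Pr[X<(1-a)\mu]\le1-a .\tag{3}$$

**Lemma 6.6** *Let $\mu=\mathbb E\,y^{\mathsf T}Wy$. In time $O(L)+\tilde O(Nk/h)$ one finds w.h.p. a labeling of value at least $(1-3/\ell)\mu$.*

**Proof** If $\mu\le\Delta/(2k)$, the baseline suffices, so assume otherwise.

A *probe* of $y$ picks site $i$ with probability $\Delta_i/\Delta$, then $u\in i$ with probability $y_u$, then $v$ with probability $W_{uv}/\Delta_i$. It then succeeds with probability $hy_v$. Leftover probability at any stage means failure. The success probability is $h\,y^{\mathsf T}Wy/\Delta$, whose mean is at least $h/(2k)$. With prefix sums of $W$ prepared in time $O(L)$, drawing $y$ and its prefix sums costs $\tilde O(N)$, and a probe costs $\tilde O(1)$.

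Draw $\tilde O(k/h)$ independent points, probe each once, and keep the first $\lceil C\ell\Lambda\rceil$ successes. W.h.p. there are that many. They are size-biased draws, so by (3), w.h.p. one of them has $y^{\mathsf T}Wy\ge(1-1/\ell)\mu$.

Probe each kept point $\lceil C\ell^2\Lambda k/h\rceil$ more times. By the Chernoff bound, this estimates $y^{\mathsf T}Wy$ within $\max(\mu,y^{\mathsf T}Wy)/\ell$. Discretize the point with the largest estimate. □

### 6.4 Summary of the algorithm

1. Compute the baseline $\epsilon_0$, and form the core with $\tau=\delta k$.
2. Sparsify it and run the iteration of Section 6.1, thinning with $\theta=h/k$.
3. Output $U=U_0+(8\tau+1)\epsilon_0$.
4. Output the best of the baseline, the discretization of $y^{\rm H}$, and the labeling of Lemma 6.6.

If the core is empty, take $U_0=\nu=0$ and output the baseline.

**Proof of Theorem 4.2** Propositions 2.1 and 6.2 give $\epsilon^*\le U$. Let $\hat\epsilon$ be the value of the output. Since $\Delta\le2k\hat\epsilon$, they also give $U\le\nu+O(\delta k\hat\epsilon)$.

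By (1), $\nu_{\rm H}\le4\delta k\hat\epsilon$. By Proposition 6.5 and Lemma 6.6, $\alpha\nu_{\rm L}\le(1+O(1/\ell))\hat\epsilon$. As $\alpha\delta k\le2e/\ell$, we conclude that $\alpha U\le(1+O(1/\ell))\hat\epsilon$. Thus

$$\hat\epsilon\ge\frac{2e}k\Big(\ln\frac kh-\frac{17}2\ln\ell-O(1)\Big)U,$$

which gives the stated ratio for large $k$. The running time is computed next. □

### 6.5 Running time

The baseline, pruning, sparsification, prefix sums and a constant number of discretizations each cost $O(L)$. Power iteration costs $\tilde O(N)$. Thinning and the selection of $y$ cost $\tilde O(Nk/h)$. Pruning ensures $N\le L\ell^2/k$, so the total is $O(L)+\tilde O(L/h)$.

These results are asymptotic. The logarithmic factors and the threshold on $k$ are large, and we make no claim about practical speed. Whether time $O(L)$ suffices for the optimal ratio when $k$ is small compared with $\log L$ remains open.

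## 7 Appendix

**Proof of Theorem 4.3 and of the hardness in Theorem 5.1** Let $g,g'$ be standard normal variables with correlation $\rho\in(0,1)$. Define $t$ by $\Pr[g>t]=1/k$, and put $\Gamma_\rho=\Pr[g>t,\ g'>t]$.

We use the following theorem of [5, 6]. Under the Unique Games Conjecture, for all $k,\rho$ and $\xi>0$, it is NP-hard to distinguish weighted systems of equations $X_i-X_j=c \pmod k$ of value at least $\rho+(1-\rho)/k-\xi$ from those of value at most $k\Gamma_\rho+\xi$. Such a system, with total weight one, is an MRF with $V=0$ and $\Delta=1$.

The derivative of $\Gamma_\rho$ in $\rho$ is the joint density at $(t,t)$, namely

$$\varphi_1(t)^2(1-\rho^2)^{-1/2}e^{t^2\rho/(1+\rho)}.$$

Also $\Gamma_0=k^{-2}$ and $\varphi_1(t)/t=(1+O(t^{-2}))/k$. Integrating up to $\rho=t^{-2}$ gives $\Gamma_\rho\le(e+O(t^{-2}))/k^2$. So $k\Gamma_\rho/\rho\le(et^2+O(1))/k$. The tail bound $1/k\le e^{-t^2/2}/t$ gives $t^2\le2\ln k-2\ln t$. For large $k$ and small $\xi$, the gap is therefore below $2e(\ln k)/k$.

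For Theorem 5.1 take $\rho=s_0$. Gaussian hypercontractivity gives $\Gamma_\rho\le k^{-2/(1+\rho)}$, that is, $k\Gamma_\rho\le k^{-\gamma(s_0)}$. □

**Proof of the algorithmic part of Theorem 5.1** Form the core with $\tau=\delta\Delta/(8\epsilon_0)$. Put

$$m_0=\lfloor\ell/\ln\ell\rfloor,\qquad \kappa=(\ln\ell)^{m_0}=k^{o(1)} .$$

Then $\ell^{m_0}\le k<\ell^{m_0+1}$. The function $\gamma$ is decreasing and 2-Lipschitz on $[0,1]$.

If $s\le10\delta$, the bound $\epsilon_0\ge\Delta/(2k)$ suffices. Otherwise the core is nonempty, and we define, for the analysis only,

$$P=k^{-\gamma(s-9\delta)}/(2\kappa)=k^{-\gamma(s)-o(1)} .$$

If $\tau<1/P$, then $\epsilon_0>\delta P\Delta/8$ suffices. So assume $\tau\ge1/P$. We run the iteration of Section 6.1 with a different matching rule. Steps 1–3 describe one round, after discarding.

*Step 1: a basic hash.* Use Lemma 6.4 with $\zeta=1/\ln\ell$ and $b=\ell$. Draw $\lceil\ell\rceil$ independent Gaussian vectors $g_j$. Node $u$ accepts index $j$ with probability $\psi_u(g_j)/\ell$, using independent coins. Its hash is its first accepted index, and is undefined if there is none.

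Let $\rho_{uv}\ge0$, and let $a\ge1-2/\ell$ be the probability that neither $u$ nor $v$ accepts a given index. The two nodes have the same defined hash with probability

$$\frac{\mathbb E\psi_u\psi_v}{\ell^2}\sum_{0\le j<\lceil\ell\rceil}a^j\ \ge\ \frac{\mathbb E\psi_u\psi_v}{9\ell}\ \ge\ \frac{\sqrt\zeta}{9e^2}\,\ell^{-\gamma(\rho_{uv})}\ \ge\ \frac{\ell^{-\gamma(\rho_{uv})}}{\ln\ell}.$$

Here we used $e^{T^2/2}=\ell\sqrt\zeta$ and $r\ge\rho_{uv}-\zeta$. The probability that a third node $w$ also shares this hash is at most the first expression with $\mathbb E\psi_u\psi_v\psi_w/\ell^3$ as its leading factor. So if $w$ is far from both, it joins a collision of $u$ and $v$ with conditional probability at most $2/\ell$.

*Step 2: levels.* For $0\le m<m_0$, *window* $m$ consists of the nodes with $p_u\ge\ell^{-m-6}$. Window $m_0$ consists of all nodes. Window $m$ has at most $\ell^{m+6}$ nodes per site.

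A level-$m$ hash applies $m$ independent basic hashes to window $m$. Nodes whose $m$ values are all defined and agree form a *bucket*. There are at most $\lceil\ell\rceil^m\le\kappa\ell^m$ buckets. Draw $M=\lceil C\Lambda\tau\rceil$ independent hashes at each level.

Let $u,v$ be nodes of different sites in window $m$, with $\rho_{uv}\ge s-9\delta$. Call a hash *successful* for this pair if $u$ and $v$ share a bucket, and that bucket contains at most $4\kappa\ell^6$ nodes of their two sites that are far from both.

By Step 1, the pair shares a bucket with probability at least $2P$. Given this, the expected number of such far nodes is at most $2\ell^{m+6}(2/\ell)^m\le2\kappa\ell^6$. By Markov's inequality, success has probability at least $P$. Since $MP\ge C\Lambda$, w.h.p. every such pair has at least $MP/2$ successful hashes at that level. This event does not depend on the matching chosen in the round.

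*Step 3: the matching rule.* Go through all buckets of all hashes. On the unmatched nodes of each class within a bucket, perform $\lceil\log_2k\rceil$ successive thinning passes with $\theta=\delta^2/8$.

Fix a pair $u,v$, and suppose that $c_0$ nodes of this class and bucket are far from both. By Lemma 6.3, a pass reduces the number $c$ of unmatched nodes to at most $c_0+c/2+4/\delta^2$. Initially $c\le k$, so finally $c\le2c_0+9\ell^4$. Now sum over classes. If the hash is successful for $u,v$, each of their sites has at most

$$8\kappa\ell^6+27\ell^5\le Q:=9\kappa\ell^6$$

survivors in their bucket. Hashing, sorting and thinning cost $\tilde O(NM)=\tilde O(L)$ per round.

*Step 4: good pairs.* By Propositions 2.1 and 6.2, the selected round has $\nu\ge(s-8\delta)\Delta$. For its survivors put

$$\mu_{uv}=W_{uv}\frac{p_u+p_v}2,\qquad c_{uv}=\frac{2\sqrt{p_up_v}}{p_u+p_v}\,\rho_{uv}\le1 .$$

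Then $\sum\mu_{uv}\le\Delta$ and $\sum\mu_{uv}c_{uv}=\nu$. Call a pair *good* if $W_{uv}>0$ and $c_{uv}\ge s-9\delta$. The other pairs contribute at most $(s-9\delta)\Delta$ to $\nu$, so the good pairs have total $\mu$-weight at least $\delta\Delta$.

A good pair has $\rho_{uv}\ge s-9\delta$. Since $c_{uv}\ge\delta$, it also has $\min(p_u,p_v)\ge\ell^{-5}\max(p_u,p_v)$. Assign it to the largest $m\le m_0$ with $\max(p_u,p_v)\le\ell^{-m}$. Both nodes then lie in window $m$, and $W_{uv}\ge\ell^m\mu_{uv}$. There are at most $\ell$ levels, so at some level $m$ the good pairs have total $W$-weight at least $\ell^{m-3}\Delta$.

Trim each bucket by removing matched nodes, and then removing every site that still has more than $Q$ nodes in it. For a trimmed bucket $B$ let $w(B)=\sum_{u,v\in B}W_{uv}$. Steps 2 and 3 show that, summed over the $M$ hashes of level $m$,

$$\sum_Bw(B)\ge\tfrac12MP\,\ell^{m-3}\Delta .$$

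There are at most $M\kappa\ell^m$ of these buckets, so the average of $w(B)$ is at least $P\Delta/(2\kappa\ell^3)$.

*Step 5: finding a good bucket.* Pick a level-$m$ hash uniformly and a site $i$ with probability $\Delta_i/\Delta$. Pick at most one node $u$ of that site in window $m$, each with probability $\ell^{-m-6}$. Then pick $v$ with probability $W_{uv}/\Delta_i$. If $u$ and $v$ share a trimmed bucket of the hash, return that bucket.

This returns $B$ with probability $w(B)/(M\Delta\ell^{m+6})$. It therefore returns some bucket with probability at least $P/(2\ell^9)\ge1/(2\tau\ell^9)$. As the core is nonempty, $\tau\le L$, so $\tilde O(L)$ trials w.h.p. give $\lceil C\Lambda\rceil$ size-biased buckets. By (3), w.h.p. one of them has at least half the average weight.

Run this procedure at every level, keeping at most $\lceil C\Lambda\rceil$ buckets per level. Evaluate each kept bucket exactly in time $O(L)$, and let $B$ be the best. The point $\mathbf 1_B/Q$ lies in $\Omega$, and

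$$\epsilon(\mathbf 1_B/Q)\ge\frac{w(B)}{Q^2}\ge\frac{P\Delta}{4\kappa\ell^3Q^2}=\Delta\,k^{-\gamma(s)-o(1)} .$$

Discretize it, and return the better of the result and the baseline. The total time is $\tilde O(L)$. □
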